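# The Limit of Smoothness of the State Constraint Multiplier in Nonregular Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multiplier of a scalar state constraint is studied on a boundary interval where the control need not lie in the interior of its admissible set. We assume smooth data, the boundary feedback hypothesis of Korytowski and Szymkat, a nondegeneracy condition, and the existence of a multiplier. For a finite control set, the multiplier can then be chosen of class $C^2$. This cannot be improved by any modulus of continuity, even with three control values. Sharp classes are also found for compact control sets (Lipschitz), constant boundary controls ($C^{1,1}$), and analytic problems with finite control sets ($C^{2,1}$).

**Keywords:** optimal control; state constraint; multiplier; discrete control set; monotone insertion

## 1. Introduction

Results on the regularity of state constraint multipliers are mostly of two kinds. In the first, the boundary control is interior to the admissible set, and an explicit formula makes the multiplier smooth when the data are smooth (Maurer [2], see also [3]). The second uses convexity or regularity assumptions on the control constraints, and gives continuity, Hölder continuity or Lipschitz continuity [4–6]. To our knowledge, neither covers discrete control sets. Korytowski and Szymkat [1] obtained necessary conditions for such nonregular problems by means of pairs of spike variations. They identify Maurer's multiplier when a certain supporting line is unique, but do not discuss smoothness in the other cases.

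Our purpose is to find how much of Maurer's smoothness survives in the setting of [1]. The multiplier is generally not unique there, so we look for the smoothest one. Under assumptions (A1) and (A2) below, and provided a multiplier exists, the answer is as follows.

| Additional assumption | Some multiplier is of class | In some problem, none is of class |
|---|---|---|
| none | $C^{0,1}$ | $C^1$ |
| constant boundary control | $C^{1,1}$ | $C^2$ |
| finite control set | $C^2$ | $C^{2,\omega}$, for any prescribed modulus $\omega$ |
| finite control set, analytic data | $C^{2,1}$ | $C^3$ |

The third row is the main contribution. Its positive part needs a new theorem on inserting a monotone function between two obstacles. Its negative part yields a sharp lower bound on the error of polynomial multipliers. Examples show that without (A1) or (A2), even continuity may be lost.

Consider the problem of minimizing $Q(u)=q(x(T))$ subject to

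$$\dot x=f(x,u),\quad x(0)=x_0,\quad u(t)\in U,\quad g(x(t))\le 0,\quad t\in[0,T]. \tag{1}$$

The set $U\subset R$ is compact and the controls are piecewise continuous. The functions $f,g,q$ are smooth, which will always mean $C^\infty$. The function $g$ is scalar, with $\partial g\ne0$ where $g=0$. As in [1], derivatives of vector functions are transposed Jacobians, and $\dot g(\xi,v)=\partial g(\xi)^{\mathsf T}f(\xi,v)$.

Let $u$ be an admissible control whose trajectory satisfies $g(x(t))=0$ in $\theta=[t_1,t_2[$. In the closure $\bar\theta$ we read $u(t_2)$ as $u(t_2-)$. The first assumption is the smooth version of condition (iv) of verifiability in [1].

**(A1)** There is a smooth function $w$ on a neighborhood $X$ of $x(\bar\theta)$ such that $u(t)=w(x(t))$ in $\theta$. Moreover, $w(\xi)\in U$ and $\dot g(\xi,w(\xi))=0$ whenever $\xi\in X$ and $g(\xi)\le0$.

Put $F(\xi)=f(\xi,w(\xi))$, and let $\psi$ be a solution of

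$$\dot\psi=-\partial F(x(t))\psi,\quad t\in\bar\theta. \tag{2}$$

The adjoint function of [1] is one such solution. Denote

$$a(t,v)=\dot g(x(t),v),\qquad b(t,v)=\psi(t)^{\mathsf T}\big(f(x(t),v)-f(x(t),u(t))\big).$$

These smooth functions vanish at $v=u(t)$, and $b$ is the increment $\Delta H$ of [1]. A *multiplier* is a nondecreasing function $p:\bar\theta\to\,]-\infty,0]$ such that

$$b(t,v)\ge p(t)\,a(t,v)\quad\forall v\in U\quad\forall t\in\bar\theta. \tag{3}$$

This is the minimum condition (23) of [1]. The second assumption is one of nondegeneracy.

**(A2)** There is a $\kappa>0$ such that $|a(t,v)|+|b(t,v)|\ge\kappa|v-u(t)|$ for all $t\in\bar\theta$ and $v\in U$.

It is a global form of condition (21) in [1], with interiority left out. For finite $U$ it holds, in particular, if no control value other than $u(t)$ is tangent to the boundary.

## 2. The Multiplier and Its Obstacles

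We first note that the spike conditions produce a multiplier.

**Lemma 1.** *Let $u$ be optimal and verifiable in the sense of [1], and let $\psi$ be the adjoint defined there. If $a(t_1,v)<0$ for some $v\in U$, then a multiplier exists.*

**Proof.** Let $s\le t$ belong to $\theta$, let $v,v'\in U$, and let $a(s,v)<0$. Theorem 1(i) of [1] says that $b(s,v)\ge0$. Theorem 2(iii) of [1] says that if $b(t,v')<0$, then $a(t,v')>0$ and $b(s,v)/a(s,v)\le b(t,v')/a(t,v')$. Hence

$$p(t)=\sup\{b(s,v)/a(s,v):\ t_1\le s\le t,\ v\in U,\ a(s,v)<0\}$$

is finite, nondecreasing and nonpositive, and satisfies (3) in $\theta$. Put $p(t_2)=p(t_2-)$. □

Where the control is constant, (3) can be expressed by a pair of obstacles. If $U$ is finite, $w$ is locally constant on $\{g\le0\}$. Then $u$ is constant in $\bar\theta$ and $\partial w(x(t))=0$.

**Lemma 2.** *Assume (A1) and (A2). Let $u$ be constant in $I=[\tau,\tau']\subset\bar\theta$, $\tau<\tau'$. Let $p_0$ be nondecreasing and satisfy (3) in $I$, with $|p_0|\le P$. Then there are functions $\ell,h$ such that, for $t\in I$ and $y\in R$,*

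$$\ell(t)\le y\le h(t)\iff\big(p_0(\tau)\le y\le p_0(\tau')\ \text{ and }\ b(t,v)\ge y\,a(t,v)\ \ \forall v\in U\big).$$

*Here $\ell$ is the supremum and $h$ the infimum of a family of smooth functions, whose first two derivatives are bounded by a constant $A$ independent of $I$. If $U$ is finite, the families are finite. If also $f$ and $g$ are analytic, $\ell$ and $h$ are piecewise analytic.*

**Proof.** For $v\ne u$ put $\hat a=a/|v-u|$ and $\hat b=b/|v-u|$. All time derivatives of $a$ and $b$ vanish at $v=u$. Hence each time derivative of $\hat a$ and $\hat b$ is bounded uniformly in $v$ and $I$.

Let $\alpha=\kappa/(2P+2)$. If $|\hat a|\le\alpha$, then $|\hat b|>P|\hat a|$ by (A2). Since $\hat b\ge p_0\hat a\ge-P|\hat a|$, it follows that $\hat b>P|\hat a|$. Take a smooth $\chi:R\to[0,1]$, equal to 0 below $\alpha/2$ and to 1 above $\alpha$, and put

$$\ell_v=-P+\chi(-\hat a)(\hat b/\hat a+P),\qquad h_v=P+\chi(\hat a)(\hat b/\hat a-P).$$

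For $|y|\le P$, the inequality $b\ge ya$ is equivalent to $\ell_v\le y\le h_v$. This is immediate if $|\hat a|\ge\alpha$, and otherwise both statements are true. Set

$$\ell=\max\{p_0(\tau),\sup_v\ell_v\},\qquad h=\min\{p_0(\tau'),\inf_v h_v\}.$$

In the analytic case $x$ and $\psi$ are analytic. The function $\max\{\ell_v,-P\}$ equals $\max\{b/a,-P\}$ where $\hat a\le-\alpha$, and $-P$ elsewhere. It is therefore piecewise analytic, and the same argument applies to $\min\{h_v,P\}$. □

Since $\ell\le p_0\le h$, the obstacles satisfy

$$\ell(s)\le h(t)\quad\text{for }s\le t. \tag{4}$$

Define their *monotone envelopes* in $I$,

$$L(t)=\max_{s\le t}\ell(s),\qquad M(t)=\min_{s\ge t}h(s). \tag{5}$$

They are nondecreasing, have Lipschitz constant $A$, and satisfy $\ell\le L\le M\le h$.

For a semiconvex or semiconcave function $\phi$, we write $\phi',\phi''$ for the derivatives that exist almost everywhere, and $D^2\phi$ for the distributional second derivative. Bounds and limits of $\phi'$ and $\phi''$ are understood up to null sets. We use three standard facts.

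- $D^2\phi\ge\phi''$ if $\phi$ is semiconvex, and $D^2\phi\le\phi''$ if it is semiconcave.
- Two such functions have equal first and second derivatives almost everywhere on the set where they coincide.
- A continuous function is concave if, at every interior point, a concave function touches it locally from above.

The envelope $M$ is locally constant where $M<h$, and is touched from above by $h$ elsewhere. Thus $D^2M\le A$, and likewise $D^2L\ge-A$.

The next lemma is a one-dimensional form of Ilmanen's lemma [7], proved by a convex envelope as in [8]. We add pointwise bounds and monotonicity.

**Lemma 3.** *Let $L\le M$ be any continuous functions on a compact interval $I$, with $M$ nondecreasing. Let $D^2L\ge c_1$ and $D^2M\le c_2$ for bounded measurable functions $c_1\le c_2$. Then there is a $z\in C^{1,1}(I)$ such that $L\le z\le M$ and $c_1\le z''\le c_2$. It has the further property that if $c_1\le0$ on the set $\{z'<0\}$, then $z$ is nondecreasing.*

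**Proof.** Let $\Gamma_i''=c_i$, and let $z-\Gamma_1$ be the greatest convex minorant of $M-\Gamma_1$. Then $z\ge L$, because $L-\Gamma_1$ is convex. Also $D^2z\ge c_1$, with equality in the open set $\{z<M\}$.

The function $z-\Gamma_2$ is locally concave in that set, and is touched from above by the concave function $M-\Gamma_2$ elsewhere. It is therefore concave, so $D^2z\le c_2$.

If $z(t)=M(t)$ and $t>\min I$, then $z'(t)\ge0$, since $z\le M$ and $M$ is nondecreasing. This applies in particular to $t=\max I$. Suppose $z'(t)<0$ at an interior point, and let $t'$ be the next zero of $z'$. In $[t,t'[$ we have $z<M$, so $z''=c_1\le0$ there. This gives $z'(t')<0$, a contradiction. □

## 3. Insertion of a Monotone Function of Class $C^2$

In this section $I=[t_1,t_2]$, $\ell=\max_i\ell_i$ and $h=\min_jh_j$, for finitely many functions $\ell_i,h_j\in C^2(I)$. We assume (4) and define $L,M$ by (5). Denote

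$$K=\{t:L(t)=M(t)\}\cup\{t_1,t_2\},\qquad G=I\setminus K.$$

The components of $G$ are called *gaps*. There may be infinitely many of them, and $K$ may have positive measure.

A polynomial $J$ of degree at most two is the *right jet* of $\phi$ at $\tau$ if $J(\tau)=\phi(\tau)$ and

$$(\phi-J)'=o(t-\tau),\qquad(\phi-J)''=o(1)\qquad\text{as }t\to\tau+.$$

Left jets are defined in the same way.

**Lemma 4.**

(i) *$L$ and $M$ have jets at every point, from each side available in $I$.*

(ii) *If $K$ accumulates at $\tau$ from one side, the jets of $L$ and $M$ on that side coincide.*

(iii) *At an interior point $\tau$ of $I$ that belongs to $K$, the functions $L$ and $M$ have a common derivative $d(\tau)\ge0$. If $d(\tau)>0$, the two jets of $M$ coincide, and so do those of $L$. If $d(\tau)=0$, the left jet of $M$ and the right jet of $L$ are constant.*

**Proof.** (i) Fix a side of $\tau$. Among the second-order Taylor polynomials of the $\ell_i$, let $J$ be the greatest on that side near $\tau$. Only the functions with Taylor polynomial $J$ can attain the maximum there. Hence $J$ is the jet of $\ell$.

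If $L(\tau)>\ell(\tau)$, then $L$ is locally constant. Let $L(\tau)=\ell(\tau)$. Almost everywhere, $(L',L'')$ equals $(\ell',\ell'')$ or $(0,0)$. So if $J$ is constant, it is also the jet of $L$. Otherwise $\ell$ is strictly monotone on the chosen side near $\tau$, and $L$ coincides there with $\ell$ or with a constant. The case of $M$ is symmetric.

(ii) The difference of the two jets is $o((t-\tau)^2)$ along a sequence, so it is zero.

(iii) A semiconvex function and a semiconcave function touching it from above are both differentiable at the point of contact. Every $h_j$ with $h_j(\tau)=M(\tau)$ also touches $L$ from above, so $h_j'(\tau)=d(\tau)$.

If $d(\tau)>0$, then $M=h$ near $\tau$. Both jets of $M$ then have second derivative equal to the least of these $h_j''(\tau)$.

If $d(\tau)=0$, each such $h_j$ has $h_j''(\tau)\ge0$, because $h_j\ge M(\tau)$ to the right of $\tau$. Thus $h\ge M(\tau)-o((t-\tau)^2)$ near $\tau$. For $t<\tau$ this gives $M(\tau)-o((t-\tau)^2)\le M(t)\le M(\tau)$, so the left jet is constant. The statements about $L$ are symmetric. □

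**Lemma 5.** *There is a nondecreasing $z\in C^{1,1}(I)$ with $L\le z\le M$, such that $z''$ has a limit at every point of $K$.*

**Proof.** For $\tau\in K$, let $J_\tau$ be the constant $M(\tau)$ if $t_1<\tau<t_2$ and $d(\tau)=0$, and the jet of $M$ at $\tau$ otherwise. By Lemma 4, $J_\tau$ is well defined, and on each side of $\tau$ it is the jet of $L$ or of $M$. We shall move the envelopes inward so that both have second derivatives tending to $J_\tau''$, and then apply Lemma 3.

*Step 1: one end of a gap.* Suppose the jets of $L$ and $M$ differ on one side of $\tau\in K$, and write $s=|t-\tau|$ on that side. Then $\tau$ is an end of a gap, and $M-L\ge cs^2$ for some $c>0$ and small $s$.

Let $\phi$ be that one of $L,M$ whose jet is $J_\tau$. Choose a continuous nondecreasing $\nu$ with $\nu(0)=0$ and $|\phi-J_\tau|\le\nu(s)s^2$, and put

$$e(s)=8\int_0^s(s-r)\nu(2r)\,dr.$$

This is a nondecreasing $C^2$ function, with $e(0)=e'(0)=e''(0)=0$ and $e(s)\ge\nu(s)s^2$. Fix a smooth nonincreasing $\chi$, equal to 1 in $[0,\frac12]$ and to 0 in $[1,\infty[$. Take a small $\delta>0$, less than a third of the gap's length.

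- If $\phi=M$, then $L\le J_\tau-e\le M$ for $s\le\delta$. Replace $L$ by $L+\chi(s/\delta)(J_\tau-e-L)$.
- If $\phi=L$, then $J_\tau$ is constant and we are to the right of $\tau$. Here $L\le J_\tau+e\le M$ for $s\le\delta$. Replace $M$ by $M+\chi(s/\delta)(J_\tau+e-M)$.

In the second case the new function is nondecreasing, since its derivative is

$$\chi e'+(1-\chi)M'+\delta^{-1}\chi'\cdot(J_\tau+e-M)\ge0.$$

The modified $L$ need not be monotone, and Lemma 3 does not require it to be.

If $t_1<\tau<t_2$, the two jets differ by $\gamma s^2/2$ for some $\gamma>0$. For small $\delta$, the factor multiplying $\chi$ and its first two derivatives are bounded by $\gamma s^2$, $2\gamma s$ and $2\gamma$. The second derivative of the modified function therefore changes by at most $C\gamma$, where $C$ depends only on $\chi$. If $\tau$ is $t_1$ or $t_2$, it changes by a bounded amount.

In either case the singular part of the second derivative keeps its sign. Indeed, it is multiplied by $1-\chi$, and no corner is created at an interior $\tau$.

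*Step 2: all gaps.* Perform Step 1 wherever it applies. The modifications have disjoint supports, and the numbers $\gamma$ are bounded. Finitely many modifications thus preserve semiconvexity and semiconcavity with a fixed constant, and so does their uniform limit. We obtain

$$L\le\tilde L\le\tilde M\le M,$$

where $\tilde L$ is semiconvex, $\tilde M$ is semiconcave and nondecreasing, and $|\tilde L''|,|\tilde M''|\le A'$ for some $A'>0$. Moreover,

$$\tilde L''(t)\to J_\tau'',\qquad\tilde M''(t)\to J_\tau''\qquad\text{as }t\to\tau\in K. \tag{6}$$

On a side where $\tau$ is an end of a gap, this holds by construction. On a side where $K$ accumulates, $L''$ and $M''$ tend to $J_\tau''$ by Lemma 4(ii). The numbers $\gamma$ of the nearby gaps are limits of values of $M''-L''$, so they tend to zero. Hence (6) holds on that side too.

*Step 3: monotonicity.* Put $c_0=\min\{\tilde L'',\tilde M''\}$ and $c_2=\tilde M''$. Let $W$ be the set of $t\in I$ such that $|t-\tau|<J_\tau'(\tau)/A'$ for some $\tau\in K$. If $J_{t_1}'(t_1)=0<J_{t_1}''$, add to $W$ an interval $[t_1,t_1+\delta[$ in which $c_0>0$. Define

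$$c_1=c_0\ \text{ in }W,\qquad c_1=\min\{c_0,0\}\ \text{ elsewhere.}$$

The set $W$ is open in $I$. For $\tau\in K\setminus W$ we have $J_\tau'(\tau)=0$ and $J_\tau''\le0$; at $t_2$ the last inequality follows from the monotonicity of $M$. By (6), both $c_1$ and $c_2$ tend to $J_\tau''$ at every $\tau\in K$.

Apply Lemma 3 to $\tilde L,\tilde M,c_1,c_2$. The resulting $z$ satisfies $|z''|\le A'$, and $z''\to J_\tau''$ at every $\tau\in K$. At such a point $z$ lies between two functions with the value and slope of $J_\tau$, so $z'(\tau)=J_\tau'(\tau)$. Consequently $z'\ge0$ in $W$; in the added interval this follows from $z''\ge c_0>0$. Thus $c_1\le0$ wherever $z'<0$, and $z$ is nondecreasing. □

**Theorem 1.** *Let $\ell$ be the maximum and $h$ the minimum of finitely many functions from $C^2(I)$, and let (4) hold. Then there is a nondecreasing $p\in C^2(I)$ with $\ell\le p\le h$.*

**Proof.** We first reserve a margin. Choose a smooth $\rho$, positive in $G$ and vanishing with all derivatives on $K$, such that $\rho\le(M-L)/3$. A sum of sufficiently small bump functions will do. For $s\le t$, both $\rho(s)$ and $\rho(t)$ are at most $(M(t)-L(s))/3$. Hence

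$$(h-\rho)(t)-(\ell+\rho)(s)\ge\tfrac13\big(M(t)-L(s)\big).$$

The obstacles $\ell+\rho$ and $h-\rho$ therefore satisfy (4) and have the same set $K$. Lemma 5, applied to them, gives a function $z$ with $\ell+\rho\le z\le h-\rho$.

Let $\varphi\ge0$ be smooth, with integral 1 and support in $[-1,1]$. Define

$$p(t)=\int z\big(t+\varepsilon\rho(t)s\big)\varphi(s)\,ds, \tag{7}$$

where $\varepsilon>0$ satisfies $\varepsilon|\rho'|<1$ and $\varepsilon z'\le1$. For $|s|\le1$, the map $t\mapsto t+\varepsilon\rho(t)s$ is an increasing bijection of $I$. So $p$ is nondecreasing. Also $|p-z|\le\rho$, whence $\ell\le p\le h$.

The derivative $p'$ is Lipschitz and equals $z'$ on $K$. Thus $p''=z''$ almost everywhere on $K$. In $G$ the function $p$ is smooth, and

$$p''=\int\Big[z''(t+\varepsilon\rho s)(1+\varepsilon\rho's)^2+z'(t+\varepsilon\rho s)\,\varepsilon\rho''s\Big]\varphi(s)\,ds.$$

As $t\to\tau\in K$, this expression tends to the limit of $z''$ at $\tau$. So $p''$ has an essential limit at every point of $I$, and agrees almost everywhere with a continuous function. □

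## 4. The Regularity of the Multiplier

**Theorem 2 (main result, positive part).** *Assume (A1) and (A2), and let $p_0$ be a multiplier. Then there is a multiplier $p$ with $p_0(t_1)\le p\le p_0(t_2)$, which in $\bar\theta$ is*

(i) *Lipschitz continuous,*

(ii) *of class $C^{1,1}$, if $u$ is constant in $\theta$,*

(iii) *of class $C^2$, if $U$ is finite,*

(iv) *of class $C^{2,1}$, if $U$ is finite and $f,g$ are analytic.*

**Proof.** For (ii), apply Lemma 2, and then Lemma 3 to the envelopes (5), with $c_1=-A$ and $c_2=A$. Conclusion (iii) follows from Lemma 2 and Theorem 1.

To prove (iv), note that $L$ and $M$ are piecewise analytic, so there are finitely many gaps. In each gap put $z=L+\alpha(M-L)$, with $\alpha$ affine. At an end of the gap which is interior to $\bar\theta$ and has $d=0$, take $\alpha=0$ for a left end and $\alpha=1$ for a right end. At all other ends take $\alpha=\frac12$. Where $L=M$, put $z=L$.

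Since $\alpha'\ge0$, the function $z$ is nondecreasing. It lies strictly between $L$ and $M$ in the gaps. By Lemma 4(iii), its one-sided second derivatives agree at each point of $K$ interior to $\bar\theta$: both equal $(L''+M'')/2$ if $d>0$, and both vanish if $d=0$.

The finitely many break points of $z$ in $G$ are removed by (7). For this take a smooth $\rho\ge0$, compactly supported in $G$ and positive at those points, and a small $\varepsilon$. The result is of class $C^2$ and piecewise smooth, hence of class $C^{2,1}$.

It remains to prove (i) for nonconstant $u$. Let $|p_0|\le P$, and let $O$ be the set of $t\in\,]t_1,t_2[$ with $\min_{\bar\theta}u<u(t)<\max_{\bar\theta}u$. For $t\in O$ the value $u(t)$ is interior to $U$, so (3) gives $\partial_2b=p_0\,\partial_2a$ at $(t,u(t))$. By (A2), $|\partial_2a|\ge\kappa/(1+P)$ there.

Thus $p_0|_O$ extends to a Lipschitz function $p_*$ on $\bar O$. If $t_1$ or $t_2$ is not in $\bar O$, put $p_*=p_0$ at that point. On $Z=\bar O\cup\{t_1,t_2\}$, the function $p_*$ is Lipschitz and nondecreasing, satisfies (3), and has values in $[p_0(t_1),p_0(t_2)]$.

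On each component $]\tau,\tau'[$ of $\bar\theta\setminus Z$ the control is constant. Apply Lemma 2 to the function equal to $p_0$ inside this interval and to $p_*$ at its ends. Let $p$ be the pointwise median of $L$, $M$, and the affine function that agrees with $p_*$ at $\tau$ and $\tau'$. It is nondecreasing, lies between $L$ and $M$, and equals $p_*$ at both ends. Its Lipschitz constant is bounded independently of the component. These pieces and $p_*$ together form the required multiplier. □

To measure how well polynomials can play the role of the multiplier, define

$$E_n=\inf_\Pi\ \max_{t\in\bar\theta,\ v\in U}\big(\Pi(t)a(t,v)-b(t,v)\big).$$

Here $\Pi$ ranges over the polynomials of degree at most $n$ that are nondecreasing and nonpositive in $\bar\theta$.

**Corollary 1.** *Under the assumptions of Theorem 2(iii), $E_n=o(n^{-2})$.*

**Proof.** By DeVore's theorem [10], a nondecreasing $p\in C^2$ is approximated uniformly by nondecreasing polynomials of degree $n$, with error $O(n^{-2}\omega_{p''}(1/n))$. Here $\omega_{p''}$ is the modulus of continuity of $p''$. Subtracting the error makes the polynomials nonpositive. □

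## 5. Example 1: Three Control Values

In the examples we shift the time interval to $[-1,1]$. Consider the system

$$\dot x_1=1,\qquad\dot x_2=u-w(x_1),\qquad\dot x_3=R(x_1,u)\big(u-w(x_1)\big), \tag{8}$$

with $x(-1)=\mathrm{col}(-1,0,0)$, the constraint $x_2\le0$, and the cost $Q=x_3(1)-2x_2(1)$. The functions $R$ and $w$ are smooth, and $w$ takes values in $U$.

The control $u(t)=w(t)$ keeps the trajectory on the boundary and has zero cost. It is verifiable in the sense of [1], with $\psi=\mathrm{col}(0,-2,1)$. As $a=v-w(t)$, both (A1) and (A2) hold. A function $p$ is a multiplier if and only if $y=p+2$ is nondecreasing, $y\le2$, and

$$R(t,v)\le y(t)\ \text{ for }v<w(t),\qquad y(t)\le R(t,v)\ \text{ for }v>w(t). \tag{9}$$

If a multiplier exists, this control is globally optimal. Indeed, every admissible control satisfies

$$Q\ge\int_{-1}^1p\,\dot x_2\,dt=p(1)x_2(1)-\int_{-1}^1x_2\,dp\ge0. \tag{10}$$

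For $U=\{-1,0,1\}$ we take $w=0$ and $R=\frac{1-v}2\ell(t)+\frac{1+v}2h(t)$. Then (9) reads $\ell\le y\le h$.

Let $\omega$ be any positive nondecreasing function with $\omega(0+)=0$. The class $C^{2,\omega}$ consists of the $C^2$ functions with $|p''(t)-p''(s)|\le C\omega(|t-s|)$ for some $C$.

**Theorem 3 (main result, negative part).** *For every such $\omega$ there is a smooth problem (8) with $U=\{-1,0,1\}$, in which $u=0$ is the unique optimal control, a multiplier exists, and*

(i) *no multiplier is of class $C^{2,\omega}$ in any neighborhood of $t=0$,*

(ii) $\limsup_{n\to\infty}n^2E_n/\omega(1/n)=\infty$.

**Proof.** Take a nondecreasing function $\phi$, equal to $\max\{s,0\}^2$ for $s\le2$, smooth for $s>0$, and equal to 5 for $s\ge3$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 in $[-1,1]$ and supported in $]-2,2[$. For $0<\varepsilon<1$ define

$$\ell^\varepsilon=\phi+\chi\cdot(2\varepsilon s-\varepsilon^2-\phi),\qquad h^*=\phi+\chi\cdot(s^2-\phi).$$

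These functions are smooth, with each derivative bounded uniformly in $\varepsilon$. They satisfy $\ell^\varepsilon\le\phi\le h^*$, with equalities outside $]-2,2[$.

For $k\ge1$ put $\tau_k=2^{-k}$, $r_k=\tau_k/10$ and $\beta_k=2^{-k^2}$. The numbers $\sigma_k\in\,]0,r_k/4[$ will be chosen below. Let $\zeta\ge0$ be smooth, with $|\zeta''|\le1$, and vanish exactly at 0 and at the points $\tau_k-2r_k$, $\tau_k$, $\tau_k+\sigma_k$. Define

$$\ell=-\zeta+\sum_k\beta_kr_k^2\,\ell^{\sigma_k/r_k}\Big(\frac{t-\tau_k}{r_k}\Big),\qquad h=\zeta+\sum_k\beta_kr_k^2\,h^*\Big(\frac{t-\tau_k}{r_k}\Big).$$

Both series converge with all derivatives. The same series with $\phi$ gives a nondecreasing $y\le2$ such that $\ell+\zeta\le y\le h-\zeta$. So a multiplier exists. Moreover, (10) improves to $Q\ge\int\zeta|u|\,dt$, which proves that $u=0$ is the only optimal control.

The intervals $[\tau_k-3r_k,\tau_k+3r_k]$ are disjoint. In the $k$-th of them, the other terms of each series add up to the same constant $m_k$. Hence

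$$\ell(\tau_k-2r_k)=h(\tau_k)=m_k,\qquad\ell(\tau_k+\sigma_k)=h(\tau_k+\sigma_k)=m_k+\beta_k\sigma_k^2. \tag{11}$$

Every nondecreasing $y$ between $\ell$ and $h$ is therefore constant in $[\tau_k-2r_k,\tau_k]$. If it is of class $C^2$, then $y'(\tau_k)=y''(\tau_k)=0$. By (11) and Taylor's formula,

$$y''(\xi_k)-y''(\tau_k)=2\beta_k\quad\text{for some }\xi_k\in\,]\tau_k,\tau_k+\sigma_k[. \tag{12}$$

We now estimate $E_n$. Fix $k$, write $\sigma=\sigma_k$, and let $n\le1/\sigma$ be odd. Suppose a polynomial $\Pi$ from the definition of $E_n$ has error $\eta\le\sigma^2$. Put $Y(s)=\Pi(\tau_k+s)+2-m_k$.

The formulas for $\ell$ and $h$ give $|Y(s)|\le3(s^2+\sigma^2)$ for $|s|\le r_k$. By (11) and monotonicity, $|Y|\le\eta$ in $[-2r_k,0]$ and $Y(\sigma)\ge\beta_k\sigma^2-\eta$. Thus

$$Y(\sigma)-3Y(0)+3Y(-\sigma)-Y(-2\sigma)\ge\beta_k\sigma^2-8\eta. \tag{13}$$

Let $S(s)=(T_n(s)/ns)^2$, where $T_n$ is the Chebyshev polynomial. Since $|T_n(s)|=|\sin(n\arcsin s)|$, we have

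$$1-n^2s^2\le S(s)\le\min\{1,(ns)^{-2}\},\qquad|s|\le1.$$

The polynomial $YS$ has degree at most $3n$ and is bounded by $6n^{-2}$ in $[-r_k,r_k]$. Bernstein's inequality gives $|(YS)'''|\le C_kn$ in $[-r_k/2,r_k/2]$, where $C_k$ depends only on $k$. Replacing $Y$ by $YS$ changes the left-hand side of (13) by at most $480n^2\sigma^4$. Consequently,

$$\beta_k\sigma^2-8\eta\le C_kn\sigma^3+480n^2\sigma^4. \tag{14}$$

Choose $\gamma_k\in\,]0,1[$ with $C_k\gamma_k+480\gamma_k^2\le\beta_k/2$. Next choose increasing odd integers $n_k$ so large that

$$\sigma_k:=\gamma_k/n_k<r_k/4,\qquad k\,\omega(1/n_k)\le\beta_k\gamma_k^2.$$

Then $2\beta_k\ge2k\,\omega(\sigma_k)$, and (12) proves (i). For $n=n_k$, inequality (14) gives $\eta\ge\beta_k\sigma_k^2/16$, which also holds trivially if $\eta>\sigma_k^2$. Hence $n_k^2E_{n_k}\ge k\,\omega(1/n_k)/16$, and (ii) follows. □

Thus neither Theorem 2(iii) nor the rate in Corollary 1 can be improved.

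## 6. Example 2: The Other Classes

The first three examples use the system (8), and show that the remaining parts of Theorem 2 are sharp. In each, a multiplier exists, so the reference control is optimal by (10).

**Example 2a.** Let $U=[-1,0]$ and $R=t+t^2$. Put $w(t)=0$ for $t\le0$ and $w(t)=-e^{-1/t}$ for $t>0$. Condition (9) requires $y=t+t^2$ for $t>0$ and $y\ge t+t^2$ for $t\le0$. In particular $y(-1)\ge0=y(0+)$. The only solution vanishes in $[-1,0]$ and has a corner at 0. So the multiplier is not of class $C^1$, although the system is affine in control, $\partial_2\dot g=1$, and the optimal control is smooth.

**Example 2b.** Let $U=[-2,-1]\cup\{0,1\}$, $w=0$, and

$$R(t,v)=t^2-\tfrac13(1-v)(t-v-2)^2.$$

The value $v=1$ requires $y\le t^2$. With $s=v+2\in[0,1]$, the negative values require $y\ge t^2-(1-s/3)(t-s)^2$. This lower bound never exceeds $t^2$, equals $t^2$ at $t=s$, and vanishes identically for $s=0$. It is nonpositive in $[-1,0]$, since there

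$$(1-s/3)(t-s)^2\ge(1-s/3)(1+s)^2t^2\ge t^2.$$

The only solution is $y=\max\{t,0\}^2$. Thus, with polynomial data and a constant optimal control, the multiplier is not of class $C^2$.

**Example 2c.** Let $U=\{-1,0,1\}$, $\ell=t^3(1+t)/2$ and $h=t^2$. One solution is $y=\max\{t,0\}^2$. Since $\ell(-1)=h(0)=0$, every solution vanishes in $[-1,0]$. It is also at least $t^3/2$ in $[0,1]$. No multiplier is therefore of class $C^3$, although the data are polynomial.

**Example 2d.** To see the role of (A2), let $U=\{-1,0,1\}$ and replace the last two equations in (8) by

$$\dot x_2=e^{-1/x_1^2}u,\qquad\dot x_3=\operatorname{sgn}(x_1)\,e^{-1/x_1^2}u.$$

The data are smooth, and $u=0$ is optimal and satisfies (A1). Every multiplier equals $\operatorname{sgn}t-2$ for $t\ne0$, and so has a jump.

## 7. Connections with Some Classical Results

In the standard minimum principle for problem (1) (see [11]), the multipliers are a number $\lambda_0\ge0$ and a nonnegative measure $\mu$ supported on $\{g(x(t))=0\}$, not both zero. The right-continuous adjoint $\lambda$ satisfies

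$$d\lambda=-\partial_1f(x,u)\lambda\,dt-\partial g(x)\,d\mu,\qquad\lambda(T)=\lambda_0\partial q(x(T)), \tag{15}$$

and $u(t)$ minimizes $\lambda(t)^{\mathsf T}f(x(t),\cdot)$ over $U$ for almost every $t$. The known change of adjoint variable [3,12] carries Theorem 2 over to this form.

**Corollary 2.** *Let $U$ be finite, let (A1) hold, and let $\dot g(x(t),v)\ne0$ for $t\in\bar\theta$ and $v\in U\setminus\{u(t)\}$. Then any triple $(\lambda_0,\lambda,\mu)$ satisfying the minimum principle can be changed in $\bar\theta$ alone, keeping $\lambda_0$ and $\mu(\bar\theta)$, so that the principle still holds and $\mu$ has a $C^1$ density in $]t_1,t_2[$.*

**Proof.** Here $\partial F=\partial_1f$ along the boundary arc. Differentiating $\partial g^{\mathsf T}F=0$, we see that $t\mapsto\partial g(x(t))$ solves (2). Put $p_0(t)=-\mu(]t,t_2[)$ and $\psi=\lambda+p_0\,\partial g(x)$ in $\theta$, and extend both to $t_2$ by their limits. By (15), $\psi$ solves (2). The minimum condition becomes (3), which holds everywhere by one-sided continuity.

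Take $p$ from Theorem 2(iii), and replace $\lambda$ by $\psi-p\,\partial g(x)$ in $\theta$. Replace $\mu$ by $\dot p\,dt$ in $]t_1,t_2[$, and add the nonnegative masses $p(t_1)-p_0(t_1)$ at $t_1$ and $-p(t_2)$ at $t_2$. Then (15), the minimum condition and the total mass are preserved. □

Conversely, in the system (8) every measure with $\lambda_0=1$ gives the multiplier $p(t)=-\mu(]t,1])$, $t<1$. So Theorem 3 and Examples 2a–2c apply to the classical measure as well. In those problems, $\lambda_0=0$ allows only an uninformative atom at the initial time.

The feedback hypothesis of [1] is essential in Corollary 2. Let $U=\{-1,0,1\}$ and

$$\dot x_1=1,\qquad\dot x_2=u-2x_1x_4,\qquad\dot x_3=r(x_1,u),\qquad\dot x_4=-u,$$

with $x(-1)=\mathrm{col}(-1,0,0,0)$, $x_2\le0$ and $Q=x_3(1)$. Let $r$ be a polynomial with $r(t,0)=0$, $r(t,1)=t(1-t^2)$ and $r(t,-1)=2(1+t)$.

Along $u=0$ we have $\dot g(x(t),v)=v$, but (A1) fails. Since $x_2(s)=\int_{-1}^s(1+s^2-t^2)u(t)\,dt$, the minimum condition with $\lambda_0=1$ reads

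$$r(t,v)+v\int_{]t,1]}(1+s^2-t^2)\,d\mu(s)\ge0.$$

For $v=-1$ and $t\to-1$, it forces the restriction of $\mu$ to $]-1,1]$ to be a mass $m$ at 0. The two nonzero control values then give $m\le1$ and $m\ge1$. With $m=1$ the condition holds and yields $Q\ge-x_2(0)\ge0$. Thus $u=0$ is optimal, and every normal multiplier has an atom inside the boundary interval.

Finally, we compare Theorem 1 with earlier insertion results. The envelopes (5) are familiar from isotone approximation [13]. Ilmanen's lemma [7,8] and its extension by Kryštof [9] insert functions of class $C^{1,1}$ or $C^{1,\omega}$ between semiconvex and semiconcave obstacles, and Theorem 2(ii) is essentially an application of that lemma. Fefferman, Jiang and Luli [14] study $C^2$ interpolation between constant bounds, without monotonicity. Mollification with a variable radius, used in (7), and the localization of Bernstein's inequality in Section 5 are standard devices. The gain from $C^{1,1}$ to $C^2$ rests on the finiteness of the families of obstacles, through Lemma 4. Example 2b shows that it is lost for compact families, and Theorem 3 shows that additional smoothness of the obstacles brings no further gain.
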